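\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\Cf}{C_{\mathrm{FB}}}
\newcommand{\Cn}{C_{\mathrm{noFB}}}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}
\title{Conditions for Feedback to Double the Sum Capacity of a Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback can at most double the sum capacity of a two-receiver discrete memoryless broadcast channel, and an example of Dueck attains this factor. We ask what a channel must look like for this to happen. First consider a noiseless common link in parallel with a side channel that has zero capacity to each receiver. For arbitrary generalized feedback, we give a single-letter necessary and sufficient condition for doubling at some positive link rate. For $q$-ary side outputs, we give another for doubling at the largest possible link rate, $\log q$. For a general channel, doubling requires noise that is exactly common to both receivers and the feedback. It also requires input and output alphabets of at least $2^{\Cf}$ letters, where $\Cf$ is the feedback sum capacity. If all three alphabets have exactly this size, the channel is Dueck's, with modulo-two addition replaced by multiplication in finite groups. When the link rate is $\log q$ and the group table is replaced by a typical Latin square of order $q$, the gain falls to between $3/2$ and $11/6+o(1)$, although the cut-set bound is unchanged. We also find the private-message capacity region of the generalized Dueck channel, for any additive noise and any memoryless observation of that noise as feedback.
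\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a two-receiver broadcast channel (BC) with generalized feedback, each input $X$ produces outputs $Y$ and $Z$ at the receivers and a signal $S$ that returns to the transmitter. Feedback is useless when the BC is physically degraded \cite{ElG}, but it helps on many other channels \cite{Dueck,OL,WW}. Single-letter achievable regions were given by Venkataramanan and Pradhan \cite{VP} and by Shayevitz and Wigger \cite{SW}. Less is known about converses. The usual ones are the cut-set bound and bounds obtained by passing to a physically degraded channel \cite{OL,PP,Ravi}.

Both \cite{VP} and \cite{SW} start from the following example of Dueck \cite{Dueck}. The input consists of three bits, and
\begin{equation}\label{eq:dueck}
Y=(X_0,\,X_1\oplus N),\qquad Z=(X_0,\,X_2\oplus N),
\end{equation}
where $N$ is a fair bit. Without feedback only $X_0$ is of use, and the sum capacity is one bit. With feedback the transmitter learns $N$ and announces it through the next $X_0$. This releases one bit at each receiver, so the sum capacity doubles. No two-receiver channel can gain more, because feedback does not increase the capacity to a single receiver.

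The example is special in several ways. The receivers have the same noise, the transmitter learns that noise exactly, and the noise acts by addition. The schemes of \cite{VP,SW} show that some gain can survive without these features. We ask the opposite question: \emph{which features of Dueck's example are forced by the factor of two?} Our results, all for finite alphabets and private messages, are as follows.
\begin{itemize}
\item Dueck's channel is a common link in parallel with a side channel of zero capacity to each receiver. Among all such side channels, with any feedback, we determine those that allow doubling at some positive link rate. Among those with $q$-ary outputs, we determine those that allow it at link rate $\log q$, the largest possible (Theorem \ref{thm:side}).
\item For an arbitrary BC, we show that doubling needs exactly common noise, and we find all doubling channels whose input and output alphabets are as small as possible. They are the analogues of \eqref{eq:dueck} over finite groups (Theorem \ref{thm:gen}).
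\item We prove an outer bound for the channels obtained when the addition table in \eqref{eq:dueck} is replaced by Latin squares (Theorem \ref{thm:latin}). It shows that the feedback capacity depends on whether the operation is associative.
\item We find the capacity region of the generalized Dueck channel of \cite{SW,VP} when the feedback is any memoryless observation of the noise (Theorem \ref{thm:add}). The region was known for noiseless feedback under a condition on the noise entropies \cite{SW}. If $N$ in \eqref{eq:dueck} is fed back through a binary symmetric channel with crossover probability $\delta\le1/2$, feedback increases the sum capacity exactly when $\delta<(2-\sqrt2)/4$.
\end{itemize}

The closest earlier result on doubling is asymptotic. Gastpar, Lapidoth, Steinberg and Wigger \cite{GLSW} showed that noiseless feedback doubles the prelog of a Gaussian BC exactly when the two noises are fully correlated and not identical, and that independent noise on the feedback links removes this gain.

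Several ideas in our proofs have precedents. The obstruction from common noise is that of G\'acs and K\"orner \cite{GK}, and Lemma \ref{lem:shared} uses a chain-rule argument similar to the one used by Beigi and Gohari \cite{BG} for adaptively used boxes. We take conditionally independent copies, as Zhang and Yeung \cite{ZY} do. Mat\'u\v{s} \cite{Matus} showed that entropy identities can force a group structure. Feige, Kilian and Naor \cite{FKN} used pairs of subarrays with equal entries to prove lower bounds for secure computation. The particular count in Theorem \ref{thm:latin} is the measure of associativity studied by Gowers and Long \cite{GL}.

\emph{Notation}: We write $[q]=\{1,\dots,q\}$ and $Y^n=(Y_1,\dots,Y_n)$. Bold letters also denote sequences of length $n$. Logarithms are binary, $h$ is the binary entropy function, and $a\star b=a(1-b)+b(1-a)$.

Section \ref{sec:problem} states the problem and the main theorems. Section \ref{sec:scheme} gives the coding schemes and outlines the converses. Section \ref{sec:ex} treats examples, including the generalized Dueck channel. The converses are proved in Section \ref{sec:proof}, and Section \ref{sec:conc} lists what remains open.

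\section{Problem Statement and Main Results}\label{sec:problem}
The channel is a memoryless law $P_{YZS|X}$ on finite alphabets $\mc X,\mc Y,\mc Z,\mc S$. We write $P_x$ for the law of $(Y,Z,S)$ given $X=x$, and $P_x^Y,P_x^Z$ for its marginals. The capacities from $X$ to $Y$ and from $X$ to $Z$ are $C_1$ and $C_2$. We allow an additional noiseless common link of rate $\rho\ge0$. The ordinary BC is the case $\rho=0$.

\begin{defi}
A code of length $n$ has independent uniform messages $M=(M_1,M_2)$, inputs $X_t=e_t(M,S^{t-1})$, and a link index $L=\ell(M,S^n)$ that takes at most $2^{n\rho}$ values. Receiver 1 estimates $M_1$ from $(L,Y^n)$, and receiver 2 estimates $M_2$ from $(L,Z^n)$. A pair $(R_1,R_2)$ is achievable if there is a sequence of codes whose rates tend to $(R_1,R_2)$ and whose average error probability tends to zero.
\end{defi}

Since $L$ can be carried during the following block, the link is equivalent to a noiseless common input of $\rho$ bits per use. The achievable pairs form a compact set. Let $\Cf$ be the largest achievable sum $R_1+R_2$, and let $\Cn$ be the largest when the encoder may not use $S$.

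Every achievable pair has $R_k\le C_k+\rho$, and either bound alone can be attained without feedback. Hence $\Cf\le2\Cn$. We say that \emph{feedback doubles the sum capacity} if $\Cf=2\Cn>0$. In that case
\begin{equation}\label{eq:corner}
C_1+\rho=C_2+\rho=\Cn,\quad\text{and }(C_1+\rho,\,C_2+\rho)\text{ is achievable.}
\end{equation}

\begin{defi}
A set $E\subseteq\mc Y$ with $P_x^Y(E)>0$ is \emph{common under $x$} if, under $P_x$, the indicator of $\{Y\in E\}$ is almost surely a function of $Z$ and also a function of $S$. A \emph{twist for receiver 2} is a triple $(x,x',E)$ such that
\begin{enumerate}
\item $P_x^Y=P_{x'}^Y$;
\item $E$ is common under both $x$ and $x'$;
\item the conditional law of $Z$ given $\{Y\in E\}$ is different under $x$ and $x'$.
\end{enumerate}
A twist for receiver 1 is defined by exchanging $Y$ and $Z$.
\end{defi}

For example, flipping $X_2$ in \eqref{eq:dueck} changes which value of $Z$ accompanies a given value of $Y$. This is a twist for receiver 2.

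\begin{defi}
Let $\mc Y=\mc Z=[q]$. An input $x$ is \emph{clean} if, under $P_x$, the output $Y$ is uniform, $Z=\pi_x(Y)$ for a permutation $\pi_x$, and $Y$ is a function of $S$. A \emph{Dueck pair} consists of independent random permutations $\alpha,\beta$ of $[q]$ such that $\alpha(j)$ and $\beta(j)$ are uniform for each $j\in[q]$, and $\beta\alpha^{-1}\in\{\pi_x:x\text{ clean}\}$ almost surely.
\end{defi}

Call the channel a \emph{side channel} if $C_1=C_2=0$. Without feedback, each of its output sequences is independent of $(M,L)$, so $\Cn=\rho$.

\begin{thm}\label{thm:side}
Consider a side channel with a common link of rate $\rho$.
\begin{enumerate}
\item[(a)] Feedback doubles the sum capacity for some $\rho>0$ if and only if there is a twist for each receiver. It then does so for all sufficiently small $\rho>0$.
\item[(b)] Let $\mc Y=\mc Z=[q]$ with $q\ge2$. Doubling requires $\rho\le\log q$. It occurs at $\rho=\log q$ if and only if there is a Dueck pair.
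\end{enumerate}
\end{thm}

A Latin square of order $q$ is a $q\times q$ array in which each symbol of $[q]$ appears once in every row and column. It is a \emph{group table} if its rows, columns and symbols can be labeled by the elements of a group so that cell $(y,z)$ holds $x$ exactly when $z=xy$.

\begin{defi}
Let $\Lambda_1,\dots,\Lambda_r$ be Latin squares of order $q\ge2$. In a \emph{Latin channel}, the input is $(v,x)\in[r]\times[q]$. A cell $(Y',Z')$ is drawn uniformly from the $q$ cells of $\Lambda_v$ that hold $x$. The outputs are $Y=(v,Y')$ and $Z=(v,Z')$, and the feedback together with the input determines the cell.
\end{defi}

The law of $(Y,Z)$ in \eqref{eq:dueck} depends on $(X_1,X_2)$ only through $X_1\oplus X_2$. Once equivalent inputs are merged, Dueck's channel is the Latin channel with $r=q=2$.

\begin{thm}\label{thm:gen}
Let $\rho=0$, and suppose that feedback doubles the sum capacity of $P_{YZS|X}$.
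\begin{enumerate}
\item[(a)] For at least one receiver there is a twist whose inputs satisfy both $P_x^Y=P_{x'}^Y$ and $P_x^Z=P_{x'}^Z$.
\item[(b)] Each of $\mc X,\mc Y,\mc Z$ has at least $2^{\Cf}$ letters.
\item[(c)] If all three have exactly $2^{\Cf}$ letters, then, up to relabeling, the channel is a Latin channel with $r=q$ whose squares are all group tables.
\end{enumerate}
Conversely, every channel described in (c) has $\Cf=2\log q=2\Cn$.
\end{thm}

The \emph{pattern} of a quadruple $(y_1,y_2,z_1,z_2)\in[q]^4$ in $\Lambda$ is the $2\times2$ array $(\Lambda(y_i,z_j))_{i,j}$. Let $Q(\Lambda)$ be the number of ordered pairs of quadruples with the same pattern. Repeated rows, columns and quadruples are allowed.

\begin{thm}\label{thm:latin}
Every Latin channel has $\Cn=\log r$ and
\begin{equation}\label{eq:latin}
\Cf\le\log r+\frac16\log\sum_{v=1}^rQ(\Lambda_v).
\end{equation}
At any larger sum rate, the probability of correct decoding tends to zero exponentially.
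\end{thm}

The direct parts of these theorems are proved in Section \ref{sec:scheme}, and the converse parts in Section \ref{sec:proof}.

\emph{Remarks}:
\begin{enumerate}
\item The common event in Theorem \ref{thm:gen}(a) has probability strictly between $0$ and $1$, since otherwise conditioning on it would change nothing. Doubling is therefore impossible if $P_{YZ|X}$ has no zero entries. It is also impossible if $S$ is obtained from $(X,Y,Z)$ through a channel with no zero entries, however weak its noise.
\item By Theorem \ref{thm:gen}(c), Dueck's is the only BC with $|\mc X|=|\mc Y|=|\mc Z|=4$ whose sum capacity rises from one bit to two.
\end{enumerate}

\section{Coding Schemes}\label{sec:scheme}
\emph{Coding with twists}: Let $(x,x',E)$ be a twist for receiver 2 in a side channel, and let $K$ be the indicator of $\{Y\in E\}$. Receiver 1 and the transmitter both know $K$. Under $x$ it equals the indicator of an event $\{Z\in E_0\}$, and under $x'$ that of an event $\{Z\in E_1\}$. The law of $Z$ does not depend on the input, so the twist condition gives
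\[
p_2\triangleq\Pr(Z\in E_0\triangle E_1)>0 .
\]
The pair $(K,Z)$ reveals the choice between $x$ and $x'$ when $Z\in E_0\triangle E_1$, and reveals nothing otherwise. This is an erasure channel of capacity $p_2$. A twist for receiver 1 likewise gives a bit $K'$, known to receiver 2 and the transmitter, and a number $p_1>0$.

Let $0<\rho\le p_1p_2/(p_1+p_2)$ and $R<\rho$. Use the twist for receiver 2 in a fraction $p_1/(p_1+p_2)$ of the block, and the other twist in the rest. In each part, send $nR$ message bits with a good code for the erasure channel. The link carries the modulo-two sum of random hashes of the $K$-sequence and the $K'$-sequence, each of $\lfloor n\rho\rfloor$ bits.

Receiver 2 removes the hash of the $K'$-sequence. Each of its $2^{nR}$ possible messages, together with its outputs, determines a candidate $K$-sequence. With probability tending to one, only the true sequence among these has the right hash. Receiver 2 then decodes its erasure code, and receiver 1 acts symmetrically. Thus $(\rho,\rho)$ is achievable, which is the direct part of Theorem \ref{thm:side}(a). Adding two overheard signals in this way is a familiar use of feedback \cite{GT,MAT}.

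\emph{Coding with a Dueck pair}: Encode $M_1$ and $M_2$ by sequences of permutations in the supports of $\alpha$ and $\beta$. To send the letters $a$ and $b$, use a clean input with $\pi_x=ba^{-1}$. Then $Y=a(N)$ and $Z=b(N)$, where $N$ is uniform on $[q]$ and known to the transmitter. Send $N^n$ on the link. The channels $a\mapsto(N,Y)$ and $b\mapsto(N,Z)$ have mutual information $\log q$ under the laws of $\alpha$ and $\beta$. This is the direct part of Theorem \ref{thm:side}(b).

\emph{Coding with groups}: Take a Latin channel with $r=q$ whose squares are group tables. Given the current $v$, regard the two message symbols as elements $a,b$ of the group of $\Lambda_v$, and send $x=b^{-1}a$. Then $aY'=bZ'$. Announce this element as the next $v$. Each receiver solves for its symbol, so $\Cf=2\log q$. Also $\Cn=\log q$, because without feedback each output is $v$ together with independent uniform noise. This proves the last statement of Theorem \ref{thm:gen}.

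\emph{Outline of the converses}: Suppose that both receivers operate at their individual capacities. Then $L$ is nearly a function of $(M_1,Y^n)$, and also nearly a function of $(M_2,Z^n)$. If there is no twist for receiver 2, any variable with this property can be enlarged to another that determines about $nR_2$ more bits of $Z^n$. This cannot go on indefinitely, so a twist exists.

For the algebraic statements, we view the output pairs of a code as the edges of a bipartite graph. At high rate this graph is dense and has many four-cycles. A four-cycle involves only two messages for each receiver. Many cycles must then carry the same messages, and this forces many quadruples to have the same pattern.

\section{Special Cases and Examples}\label{sec:ex}
\subsection{Dueck's Channel over a Latin Square}
The following is the classical quadrangle criterion of Brandt (see \cite{GL,KSSS}).

\begin{lem}\label{lem:brandt}
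A Latin square of order $q$ has $Q(\Lambda)\le q^5$, with equality if and only if it is a group table.
\end{lem}
\begin{IEEEproof}
Let $\pi_x(y)$ be the column in which row $y$ holds $x$. A quadruple with pattern $(x_{ij})$ is determined by $y_1$, and the possible values of $y_1$ are the fixed points of $\pi_{x_{12}}^{-1}\pi_{x_{22}}\pi_{x_{21}}^{-1}\pi_{x_{11}}$. So $Q\le q^5$, with equality exactly when every such product that has a fixed point is the identity. This holds for a group table.

Conversely, for any $x_{11},x_{21},x_{22}$, some $x_{12}$ gives a fixed point. Equality therefore makes $\Pi=\{\pi_x\}$ closed under $(\pi,\pi',\pi'')\mapsto\pi\pi'^{-1}\pi''$. Then $\pi_1^{-1}\Pi$ is a group of order $q$ acting transitively on the $q$ rows, and $\Lambda$ is its table.
\end{IEEEproof}

\begin{corr}\label{cor:latin}
Let $r=q$ and $\Lambda_v=\Lambda$ for all $v$. Then $\Cn=\log q$ and
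\[
\frac32\log q\;\le\;\Cf\;\le\;2\log q-\frac16\log\frac{q^5}{Q(\Lambda)} .
\]
Feedback doubles the sum capacity if and only if $\Lambda$ is a group table. For a fraction of the Latin squares of order $q$ that tends to one as $q\to\infty$,
\[
\Cf\le\frac{11}{6}\log q+\frac13+o(1).
\]
\end{corr}
\begin{IEEEproof}
For the lower bound, work with pairs of channel uses. Let $x$ carry a symbol for receiver 1 in the first use and a symbol for receiver 2 in the second. In the next pair, one value of $v$ carries $Z_1'+Y_2'\bmod q$, from which both symbols are recovered, and the other carries a fresh symbol.

The upper bound is Theorem \ref{thm:latin}. The equivalence follows from Lemma \ref{lem:brandt} and Section \ref{sec:scheme}. Finally, a uniformly random Latin square has $Q=(4+o(1))q^4$ with probability tending to one \cite[Theorem 1.5]{KSSS}.
\end{IEEEproof}

The usual outer bounds cannot distinguish these channels. For every $\Lambda$, a uniform input gives $I(X;Y)=I(X;Z)=\log q$ and $I(X;Y,Z)=2\log q$, so the cut-set region contains $(\log q,\log q)$. Giving receiver 2 both outputs yields the physically degraded bound $R_1\le I(W;Y)$, $R_2\le I(X;Y,Z|W)$. With $W=v$, this bound and its mirror image contain the same point.

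\subsection{Common Noise without Doubling}
Let $N_0,N_1$ be independent fair bits, and let
\[
X\in\{0,1\},\qquad Y=(N_0,N_1),\qquad Z=N_X,\qquad S=(Y,Z).
\]
Under each input, one full bit of noise is common to all three terminals. A uniform input gives $I(X;Y,Z)=1/2$, so the cut-set bound permits doubling for $\rho\le1/2$.

The event $\{Z=0\}$ gives a twist for receiver 1. However, a set $E\subseteq\mc Y$ that is common under both inputs depends only on $N_0$ and only on $N_1$, so $E=\mc Y$. There is thus no twist for receiver 2. By Theorem \ref{thm:side}(a), doubling fails at every $\rho>0$.

\subsection{The Generalized Dueck Channel with Noisy Feedback}
For additive noise we can say exactly how much of the gain remains when the noise is not common or the feedback is imperfect. Let $G_0,G_1,G_2$ be finite abelian groups, and let
\[
O_k=X_k+N_k\in G_k\quad(k=0,1,2),\qquad Y=(O_0,O_1),\qquad Z=(O_0,O_2).
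\]
The tuples $(N_0,N_1,N_2,S)$ are i.i.d.\ over time, with an arbitrary joint law that does not depend on the input. There is no additional link. Since the transmitter knows its input, this model covers feedback of one or both outputs through additive noise or erasures.

\begin{thm}\label{thm:add}
For a Markov chain $J-S-(N_0,N_1,N_2)$, put
\[
\gamma_0=\log|G_0|-H(N_0|J)-I(J;S),\qquad \gamma_k=\log|G_k|-H(N_k|N_0,J)\quad(k=1,2).
\]
The capacity region is the set of nonnegative pairs that satisfy
\[
R_1\le\gamma_0+\gamma_1,\qquad R_2\le\gamma_0+\gamma_2,\qquad R_1+R_2\le\gamma_0+\gamma_1+\gamma_2
\]
for some such $J$ with $\gamma_0\ge0$ and $|\mc J|\le|\mc S|+2$.
\end{thm}

The proof is in the Appendix. The coding scheme is of the kind used in \cite{VP,SW}, and the new part is the converse.

\begin{corr}
In \eqref{eq:dueck}, let $S$ be the output of a binary symmetric channel with input $N$ and crossover probability $\delta\le1/2$. Then
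\[
\Cf=\max_{0\le a\le1/2}\big[\,2+h(a)-2h(a\star\delta)\,\big].
\]
This exceeds $\Cn=1$ if and only if $\delta<(2-\sqrt2)/4\approx0.146$.
\end{corr}
\begin{IEEEproof}
Here $\gamma_0=H(S|J)$ and $\gamma_1=\gamma_2=1-H(N|J)$. If $H(S|J)=h(a)$, then $H(N|J)\ge h(a\star\delta)$ by Mrs.\ Gerber's lemma \cite{WZ}. A binary symmetric test channel gives equality, and the formula follows.

Now put $u=1-2a$ and $\theta=1-2\delta$. The expression in brackets equals
\[
1+\sum_{j\ge1}\frac{(2\theta^{2j}-1)\,u^{2j}}{2j(2j-1)\ln2}.
\]
If $2\theta^2\le1$, no term of the sum is positive. Otherwise the sum is positive for small $u>0$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{thm:side}--\ref{thm:latin}}\label{sec:proof}
\subsection{Preliminaries}
Except in Section \ref{sec:count}, fix a sequence of codes that achieves $(R_1,R_2)=(C_1+\rho,C_2+\rho)$, as in \eqref{eq:corner}. Define
\[
A_t=(M_1,Y^{t-1}),\qquad B_t=(M_2,Z^{t-1}),\qquad F_t=(M,Y^{t-1},Z^{t-1},S^{t-1}),
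\]
and write $A=A_{n+1}$ and $B=B_{n+1}$. Let $U_t=P^Y_{X_t}$ and $V_t=P^Z_{X_t}$. These are random probability vectors with finitely many possible values.

Let $\tau$ be an independent uniform time in $[n]$. We pass to subsequences when needed, and assume that $X_\tau$ converges in law to some $X^*$ with support $\mc X^*$. The variables $Y^*,Z^*,U^*,V^*$ are those associated with $X^*$.

We will use the following consequence of the memoryless law.

\noindent\textbf{Property 1:} Given $(M,S^n)$, the pairs $(Y_t,Z_t)$ are independent, and the law of the $t$th pair depends only on $(X_t,S_t)$.

\begin{defi}
A finitely valued function $T$ of $(M,S^n)$, one for each $n$, is \emph{shared} if $H(T|A)+H(T|B)=o(n)$.
\end{defi}

\begin{lem}\label{lem:basic}
We have $I(X^*;Y^*)=C_1$ and $I(X^*;Z^*)=C_2$. The index $L$ is shared, $H(L)=n\rho-o(n)$, and
\[
\Delta_1\triangleq\sum_tI(F_t;Y_t|A_t)=o(n),\qquad \Delta_2\triangleq\sum_tI(F_t;Z_t|B_t)=o(n).
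\]
\end{lem}
\begin{IEEEproof}
Since $H(Y^n|M_1)=\sum_tH(Y_t|X_t)+\Delta_1$, Fano's inequality gives
\[
n(C_1+\rho)-o(n)\le I(M_1;Y^n,L)\le nI(X_\tau;Y_\tau)-\Delta_1+H(L)-H(L|A).
\]
Now use $I(X_\tau;Y_\tau)\le C_1$ and $H(L)\le n\rho$. The same argument applies to receiver 2.
\end{IEEEproof}

\begin{lem}\label{lem:shared}
If $T$ is shared, then $I(T;M)=o(n)$ and
\begin{align}
\sum_t\big[I(T;S_t|F_t,Y_t)+I(T;S_t|F_t,Z_t)\big]&=o(n),\label{eq:common}\\
\sum_t\big[I(F_t;Y_t|A_t,T)+I(F_t;Z_t|B_t,T)\big]&=o(n).\label{eq:predict}
\end{align}
\end{lem}
\begin{IEEEproof}
By Property 1, $T-(F_t,S_t)-(Y_t,Z_t)$ is a Markov chain. Hence
\[
\sum_tI(T;S_t|F_t)=H(T|M),\qquad I(T;Y_t|F_t)=I(T;S_t|F_t)-I(T;S_t|F_t,Y_t).
\]
Expanding $I(T,F_t;Y_t|A_t)$ in two ways gives
\[
I(T;Y_t|A_t)+I(F_t;Y_t|A_t,T)=I(F_t;Y_t|A_t)+I(T;Y_t|F_t).
\]
The first terms on the left sum to $H(T|M_1)-H(T|A)$. Summing over $t$ therefore yields
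\[
I(T;M_2|M_1)+\sum_tI(T;S_t|F_t,Y_t)+\sum_tI(F_t;Y_t|A_t,T)=\Delta_1+H(T|A)=o(n).
\]
The symmetric identity holds for receiver 2. Finally, the messages are independent, so $I(T;M)\le I(T;M_1|M_2)+I(T;M_2|M_1)$.
\end{IEEEproof}

It follows that every shared $T$ satisfies
\begin{equation}\label{eq:fromnoise}
I(T;Y^n|M_1)=H(T)-o(n),\qquad I(T;Z^n|M_2)=H(T)-o(n).
\end{equation}
If $T$ also determines $L$, then $I(T;M)=o(n)$ and Fano's inequality give
\begin{equation}\label{eq:still}
I(M_2;Z^n|T)=nR_2+o(n),\qquad I(M;Y^n,Z^n|T)=n(R_1+R_2)+o(n).
\end{equation}

\begin{lem}\label{lem:clean}
Suppose that a shared $T$ satisfies $H(Y^n|M_1,T)+H(Z^n|M_2,T)=o(n)$. Then, under each $x\in\mc X^*$, the outputs $Y$ and $Z$ are functions of each other and of $S$.
\end{lem}
\begin{IEEEproof}
The Markov chain in the preceding proof gives
\begin{align*}
H(Y_t|X_t,S_t)&=H(Y_t|F_t,S_t,T)\le H(Y_t|A_t,T),\\
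H(Z_t|X_t,Y_t)&=H(Z_t|F_t,Y_t)\le I(T;S_t|F_t,Y_t)+H(Z_t|B_t,T).
\end{align*}
The right sides sum over $t$ to $o(n)$, and the left sides are linear in the law of $X_t$. So the corresponding entropies vanish for $X^*$. The same holds with $Y$ and $Z$ exchanged.
\end{IEEEproof}

\subsection{Necessity of Twists}
\begin{lem}\label{lem:twist}
If $R_2>0$, there is a twist for receiver 2 with both inputs in $\mc X^*$. The symmetric statement holds for receiver 1.
\end{lem}
\begin{IEEEproof}
Suppose that there is no such twist. Let $T$ be shared and determine $L$. We construct, along a subsequence, a shared $T'$ that determines $T$ and satisfies
\begin{equation}\label{eq:drop}
H(Z^n|M_2,T')\le H(Z^n|M_2,T)-nR_2/2+o(n).
\end{equation}
Starting from $T=L$ and repeating this a fixed number of times, greater than $2\log|\mc Z|/R_2$, gives a negative entropy. This contradiction will prove the lemma.

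\emph{Step 1: The posterior law of one channel use.} Let $\mu_t$ be the conditional law of $(Y_t,Z_t,S_t)$ given $(F_t,T)$. By Property 1, it is a function of $(M,S^{t-1},T)$. Moreover, $(X_t,\mu_t)$ lies in the compact set $\Omega$ of pairs $(x,\mu)$ in which $\mu$ is a distribution of the form
\[
\mu(y,z,s)=\lambda(s)P_x(y,z,s).
\]
On $\Omega$, define the continuous nonnegative function
\[
d(x,\mu)=\big[D(\mu\|P_x)-D(\mu^Y\|P_x^Y)\big]+\big[D(\mu\|P_x)-D(\mu^Z\|P_x^Z)\big]+\mathbf 1\{x\notin\mc X^*\}.
\]
At $(X_t,\mu_t)$, the two brackets have means $I(T;S_t|F_t,Y_t)$ and $I(T;S_t|F_t,Z_t)$. Thus $\mathbb E\,d(X_\tau,\mu_\tau)\to0$ by \eqref{eq:common}. Along a subsequence, $(X_\tau,\mu_\tau)$ converges in law, and its limit is supported on the compact set $\Omega_0=\{d=0\}$.

\emph{Step 2: On $\Omega_0$, the $Y$-marginals determine $\mu^Z$.} Let $(x,\mu)\in\Omega_0$. Equality in the data processing inequality gives
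\[
\lambda(S)=f(Y)=g(Z)\quad P_x\text{-almost surely},\qquad f=\mu^Y/P_x^Y,\quad g=\mu^Z/P_x^Z .
\]
So each nonempty level set $E_c=\{y:P_x^Y(y)>0,\ f(y)=c\}$ is common under $x$, and
\[
\mu^Z=\sum_c c\,P_x^Y(E_c)\,P_x(Z\in\cdot\mid Y\in E_c).
\]
Two points of $\Omega_0$ with the same pair $(P_x^Y,\mu^Y)$ have the same $f$ and the same level sets. As there is no twist, they have the same $\mu^Z$.

Hence $\mu^Z=\Gamma(P_x^Y,\mu^Y)$ on $\Omega_0$ for some function $\Gamma$. Its graph is compact, so it is continuous. By the Tietze theorem, extend it to a continuous $\mathbb R^{\mc Z}$-valued function on all pairs of distributions on $\mc Y$.

\emph{Step 3: Both $(A,T)$ and $(B,T)$ nearly determine $\mu_t^Z$.} Define the estimates
\[
\nu_{1,t}=\Gamma\big(P_{Y_t|A_t},\,P_{Y_t|A_t,T}\big),\qquad \nu_{2,t}=P_{Z_t|B_t,T}.
\]
By Pinsker's inequality, Lemma \ref{lem:basic} and \eqref{eq:predict}, the three differences
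\[
P_{Y_t|A_t}-U_t,\qquad P_{Y_t|A_t,T}-\mu_t^Y,\qquad \nu_{2,t}-\mu_t^Z,
\]
evaluated at $t=\tau$, tend to zero in probability. So does $\Gamma(U_\tau,\mu_\tau^Y)-\mu_\tau^Z$, since it is a continuous function of $(X_\tau,\mu_\tau)$ that vanishes on $\Omega_0$. By uniform continuity of $\Gamma$, also $\nu_{1,\tau}-\mu_\tau^Z\to0$ in probability.

Partition $\mathbb R^{\mc Z}$ into a grid of cubes so small that entropy varies by at most $R_2/2$ over the distributions in any one cube. Shift the grid so that its boundaries have probability zero under the limit law of $\mu_\tau^Z$. Let $K_t$ be the cube containing $\mu_t^Z$. It takes boundedly many values.

With probability tending to one, both $\nu_{1,\tau}$ and $\nu_{2,\tau}$ lie in $K_\tau$. Fano's inequality, applied to each letter, gives
\[
H(K^n|A,T)+H(K^n|B,T)=o(n).
\]
Since $K^n$ is a function of $(M,S^n)$, the variable $T'=(T,K^n)$ is shared.

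\emph{Step 4: The entropy decreases.} The law of $Z_t$ given $K_t$ is an average of distributions in the cube $K_t$, so it lies in that cube. Therefore
\[
H(Z^n|T')\le\sum_tH(Z_t|K_t)\le\sum_tH(Z_t|F_t,T)+\frac{nR_2}2\le H(Z^n|M_2,T)+\frac{nR_2}2 .
\]
By \eqref{eq:still}, $H(Z^n|M_2,T')=H(Z^n|T')-nR_2+o(n)$. This proves \eqref{eq:drop}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:side}}
The converse of part (a) is Lemma \ref{lem:twist}. For part (b), Lemma \ref{lem:basic} and \eqref{eq:fromnoise} give
\[
n\rho-o(n)=I(L;Y^n|M_1)\le nH(Y^*)-H(Y^n|M_1,L).
\]
Hence $\rho\le\log q$. Now let $\rho=\log q$. Then $Y$ is uniform and $H(Y^n|M_1,L)=o(n)$, and likewise for $Z$. By Lemma \ref{lem:clean}, every input in $\mc X^*$ is clean.

The signal $S_t$ can be generated from $(X_t,Y_t,Z_t)$ and an independent seed. Fix the seeds so that the error probability and the expected fraction of inputs that are not clean both still tend to zero. Then
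\[
X_t=e_t(M,Y^{t-1},Z^{t-1}),\qquad L=\ell(M,Y^n,Z^n).
\]
Apply Lemma \ref{lem:basic} and \eqref{eq:still} to this code, viewed as a code with noiseless feedback. They give
\begin{equation}\label{eq:dense}
H(L)=n\log q-o(n),\qquad H(Y^n,Z^n|L)=2n\log q-o(n).
\end{equation}

Fix an integer $k\ge2$ and construct $2k$ output sequences as follows.
\begin{itemize}
\item Draw $(L,\mathbf Z_1)$ with the law of $(L,Z^n)$.
\item Given these, draw $\mathbf Y_1,\dots,\mathbf Y_k$ independently from the law of $Y^n$ given $(L,Z^n)$.
\item Given $(L,\mathbf Y_1,\dots,\mathbf Y_k)$, draw $\mathbf Z_2,\dots,\mathbf Z_k$ as conditionally independent copies of $\mathbf Z_1$.
\end{itemize}
Every triple $(L,\mathbf Y_i,\mathbf Z_j)$ has the law of $(L,Y^n,Z^n)$. By \eqref{eq:dense}, both $H(Z^n|L)$ and $H(Y^n|Z^n,L)$ equal $n\log q-o(n)$. Thus $H(\mathbf Y_1,\dots,\mathbf Y_k,\mathbf Z_1|L)=(k+1)n\log q-o(n)$, and so $H(\mathbf Z_1|L,\mathbf Y_1,\dots,\mathbf Y_k)=n\log q-o(n)$. Writing $\Theta_t$ for the $2k$ output letters at time $t$, we obtain
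\begin{equation}\label{eq:array1}
H(\Theta^n|L)=2kn\log q-o(n).
\end{equation}

Let $\hat M$ consist of the $2k$ messages $\hat M_{1,i},\hat M_{2,j}$ decoded from $(L,\mathbf Y_i)$ and $(L,\mathbf Z_j)$. Let $\Xi_t$ be the $k\times k$ array of inputs
\[
X_{ij,t}=e_t(\hat M_{1,i},\hat M_{2,j},\mathbf Y_i^{t-1},\mathbf Z_j^{t-1}).
\]
With probability tending to one, $L=\ell(\hat M_{1,1},\hat M_{2,1},\mathbf Y_1,\mathbf Z_1)$, so $H(L|\Theta^n,\hat M)=o(n)$. Since $\Xi_t$ is a function of $(\hat M,\Theta^{t-1})$,
\begin{equation}\label{eq:array2}
nH(\Theta_\tau|\Xi_\tau)\ge H(\Theta^n|\hat M)\ge H(\Theta^n,L)-H(\hat M)-o(n)\ge n\log q-o(n).
\end{equation}

Let $\Theta=(Y_1,\dots,Y_k,Z_1,\dots,Z_k)$ and $\Xi=(X_{ij})$ have a subsequential limit law of $(\Theta_\tau,\Xi_\tau)$. By \eqref{eq:array1}, the $2k$ letters of $\Theta$ are independent and uniform. The error probability vanishes, so the law of each $(X_{ij},Y_i,Z_j)$ is a limit of laws of $(X_\tau,Y_\tau,Z_\tau)$. Hence every $X_{ij}$ is clean and $Z_j=\pi_{X_{ij}}(Y_i)$.

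Put $\alpha_i=\pi_{X_{i1}}^{-1}$ and $\beta_j=\pi_{X_{1j}}\alpha_1$. Then $Y_i=\alpha_i(Z_1)$ and $Z_j=\beta_j(Z_1)$, so $\Theta$ is a function of $(\Xi,Z_1)$. By \eqref{eq:array2}, $Z_1$ is uniform given $\Xi$. Consequently $\pi_{X_{ij}}\alpha_i$ and $\beta_j$ agree at every point of $[q]$, that is,
\[
\beta_j\alpha_i^{-1}=\pi_{X_{ij}}\quad\text{for all }i,j,\text{ almost surely.}
\]

For a set $\mc A$ of permutations, let $c(\mc A)$ be the maximum of $q^{-1}\sum_zH(\alpha(z))$ over random $\alpha\in\mc A$. Choosing the index $i$ uniformly shows that $\mathbb E\,c(\{\alpha_i\})$ is at least the expected entropy of the empirical distribution of $Y_1,\dots,Y_k$. This tends to $\log q$ as $k\to\infty$, and the same holds for $\{\beta_j\}$.

So there are sets $\mc A,\mc B$ with $\mc B\mc A^{-1}\subseteq\{\pi_x:x\text{ clean}\}$ and with $c(\mc A)+c(\mc B)$ arbitrarily close to $2\log q$. There are finitely many pairs of sets, so one pair attains $2\log q$. Independent permutations with the two maximizing laws form a Dueck pair. \hfill$\blacksquare$

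\subsection{Proof of Theorem \ref{thm:latin}}\label{sec:count}
Without feedback, each output is $v$ together with independent uniform noise, so $\Cn=\log r$.

Consider a feedback code with $m$ message pairs and probability $P_c$ of correct decoding. By fixing the best value of any extra randomness in $S^n$, we may assume that each input is a function of the messages and the past outputs.

Call $(\mathbf v,\mathbf y,\mathbf z)\in[r]^n\times[q]^n\times[q]^n$ \emph{good} if it has positive probability under the message pair that the decoders produce from it. Each message pair has $q^n$ equally likely output triples. So there are exactly $P_cmq^n$ good triples.

A \emph{cycle} is a tuple $\xi=(\mathbf v,\mathbf y_1,\mathbf y_2,\mathbf z_1,\mathbf z_2)$, with repetitions allowed, in which all four triples $(\mathbf v,\mathbf y_i,\mathbf z_j)$ are good. If $e_{\mathbf v}$ good triples contain $\mathbf v$, two applications of the Cauchy--Schwarz inequality show that at least $e_{\mathbf v}^4/q^{4n}$ cycles contain $\mathbf v$. By convexity, the number $N_c$ of cycles satisfies
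\begin{equation}\label{eq:cycles}
N_c\ge P_c^4m^4/r^{3n}.
\end{equation}

Let $w_t(\xi)$ be the number of quadruples whose pattern in $\Lambda_{v_t}$ equals that of $(y_{1t},y_{2t},z_{1t},z_{2t})$, and let $w(\xi)=\prod_tw_t(\xi)$. Extending the sum from cycles to all tuples gives
\begin{equation}\label{eq:weight}
\sum_{\text{cycles}}w(\xi)\le\Big(\sum_vQ(\Lambda_v)\Big)^n .
\end{equation}

Each cycle determines four decoded messages, two for each receiver. Fix these four messages. The first $t-1$ letters of a cycle then determine, through the encoder, both $v_t$ and the pattern at time $t$. Build a tuple at random, one letter at a time, by choosing uniformly among the quadruples with the required pattern. Stop if there is none, or if the four inputs disagree on $v_t$. Every cycle with the given messages is produced with probability exactly $1/w(\xi)$. There are $m^2$ choices of the four messages, so
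\begin{equation}\label{eq:kraft}
\sum_{\text{cycles}}\frac1{w(\xi)}\le m^2 .
\end{equation}

By the Cauchy--Schwarz inequality, $N_c^2$ is at most the product of the sums in \eqref{eq:weight} and \eqref{eq:kraft}. With \eqref{eq:cycles}, this gives
\[
P_c^{\,8}\,m^6\le\Big(r^6\sum_vQ(\Lambda_v)\Big)^n .
\]
Both \eqref{eq:latin} and the exponential decay follow. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:gen}}
Write $C=\Cn=C_1=C_2$. We use Marton's bound \cite{Marton,EK}: for every Markov chain $(W,W_1,W_2)-X-(Y,Z)$,
\begin{equation}\label{eq:marton}
\Cn\ge\min\{I(W;Y),I(W;Z)\}+I(W_1;Y|W)+I(W_2;Z|W)-I(W_1;W_2|W).
\end{equation}
The next lemma rests on the fact that time division is optimal without feedback. See \cite{Beigi} for a study of such channels.

\begin{lem}\label{lem:nested}
One of $U^*,V^*$ is a function of the other.
\end{lem}
\begin{IEEEproof}
Otherwise $\mc X^*$ contains a pair of inputs with equal $Z$-marginals and different $Y$-marginals. It also contains a second pair with equal $Y$-marginals and different $Z$-marginals. Write the law of $X^*$ as a mixture of the uniform laws on these two pairs, each with a small positive weight, and of point masses. Let $W$ be the label of the component. For $k=1,2$, let $W_k=X^*$ on the component of the $k$th pair, and let $W_k$ be constant elsewhere.

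Then $I(W_1;W_2|W)=0$. Also $a=I(W_1;Y^*|W)=I(X^*;Y^*|W)$ and $b=I(W_2;Z^*|W)=I(X^*;Z^*|W)$ are positive. By Lemma \ref{lem:basic}, the right side of \eqref{eq:marton} is $C-\max\{a,b\}+a+b>C$, a contradiction.
\end{IEEEproof}

The theorem is symmetric in the receivers, so assume that $V^*$ is a function of $U^*$.

\emph{Part (a)}: Lemma \ref{lem:twist} gives a twist for receiver 2 with inputs in $\mc X^*$. Their $Y$-marginals agree, and hence so do their $Z$-marginals.

\emph{Part (b)}: The vectors $U_t,V_t$ take finitely many values. By Lemma \ref{lem:basic} and Pinsker's inequality, $U_t$ can be guessed from $A_t$, and $V_t$ from $B_t$, with vanishing error probability on average over $t$. Since $\Pr(X_\tau\in\mc X^*)\to1$, a guess of $U_t$ gives such a guess of $V_t$. Thus $T=V^n$ is shared.

We have $H(Z_t|V_t)=H(Z_t|F_t)\le H(Z_t|B_t)$, so
\[
H(T)\ge H(Z^n)-\sum_tH(Z_t|V_t)\ge I(M_2;Z^n)\ge nC-o(n).
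\]
By \eqref{eq:fromnoise},
\begin{equation}\label{eq:size}
nH(Y_\tau)\ge I(M_1;Y^n)+I(T;Y^n|M_1)+H(Y^n|M_1,T)\ge2nC+H(Y^n|M_1,T)-o(n),
\end{equation}
and likewise for $Z$. The cut-set argument gives
\begin{equation}\label{eq:cut}
2C\le I(X^*;Y^*,Z^*)\le H(X^*).
\end{equation}
These inequalities prove (b).

\emph{Part (c)}: Let all three alphabets have $2^{2C}$ letters. By \eqref{eq:cut}, $X^*$ is uniform on $\mc X$ and is a function of $(Y^*,Z^*)$. By \eqref{eq:size} and its counterpart, $Z^*$ is uniform and Lemma \ref{lem:clean} applies to $T=V^n$. So under every input, $Y$ and $Z$ are functions of each other and of $S$. In particular,
\[
H(Y^*,Z^*|X^*)=H(Z^*|X^*)=H(Z^*)-C=C.
\]

We first identify the common input. By \eqref{eq:still}, $2nC-o(n)\le H(Y^n,Z^n|V^n)$, and hence
\[
2C\le H(Y^*,Z^*|V^*)\le H(X^*|V^*)+C .
\]
Thus $H(V^*)\le C=I(V^*;Z^*)$, so $V^*$ is a function of $Z^*$. In other words, distinct $Z$-marginals have disjoint supports.

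Let $q$ be the number of these marginals, and group the inputs into $q$ classes accordingly. Then $C=C_2=\log q$, and $V^*$ is uniform. Since $X^*$ and $Z^*$ are uniform on $q^2$ letters, each class has $q$ inputs and each $P_x^Z$ is uniform on $q$ letters. Each $P_x^Y$ is then also uniform on $q$ letters.

Next take $x,x'$ in different classes. Write the law of $X^*$ as a mixture of point masses and of the uniform law on $\{x,x'\}$, the latter with weight $\epsilon>0$. In \eqref{eq:marton}, let $W$ be constant, let $W_1$ be the label of the component, and let $W_2=V^*$. This gives
\[
C\ge I(W_1;Y^*)+H(V^*|W_1)=C+\epsilon(1-\iota),
\]
where $\iota$ is $I(X;Y)$ for $X$ uniform on $\{x,x'\}$. Hence $\iota=1$, so $P_x^Y$ and $P_{x'}^Y$ have disjoint supports.

The $q$ classes therefore use disjoint parts of $\mc Y$, each with at least $q$ letters. Since $|\mc Y|=q^2$, all inputs of one class have the same $Y$-support.

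Within class $v$, each of the $q$ inputs now defines a bijection between the same $q$ values of $Y$ and the same $q$ values of $Z$. The outputs determine the input, so the graphs of these bijections are disjoint. They form a Latin square $\Lambda_v$, and the channel is a Latin channel with $r=q$.

Finally, $\Cf=2\log q$ and Theorem \ref{thm:latin} give $\sum_vQ(\Lambda_v)\ge q^6$. By Lemma \ref{lem:brandt}, every $\Lambda_v$ is a group table. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conc}
Doubling the sum capacity of a discrete memoryless BC always requires a part of the noise that both receivers and the transmitter observe exactly. For a side channel with a sufficiently slow link, a twist for each receiver is necessary and sufficient. On the smallest possible alphabets, doubling forces the noiseless common input and the group operation of Dueck's example.

We have not characterized doubling for every BC. In particular, the largest link rate at which a given side channel allows doubling is unknown in general. It is also open where the gain of a typical Latin square lies between $3/2$ and $11/6$.

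\appendices
\section{Proof of Theorem \ref{thm:add}}
\emph{Converse}: For any code, define
\[
J_t=\big(M,\,S^{t-1},\,(O_{0,i})_{i\ne t}\big).
\]
This is a function of $(M,S^n,(N_{0,i})_{i\neq t})$, so $J_t-S_t-(N_{0,t},N_{1,t},N_{2,t})$ is a Markov chain. The pair $(M,S^{t-1})$ determines the input at time $t$ and is independent of $S_t$. Therefore
\begin{align*}
H(O_0^n|M)&=I(O_0^n;S^n|M)+H(N_0^n|S^n)\\
&=\sum_t\big[I(J_t,N_{0,t};S_t)+H(N_{0,t}|S_t,J_t)\big]
=\sum_t\big[I(J_t;S_t)+H(N_{0,t}|J_t)\big].
\end{align*}
For $k=1,2$,
\begin{align*}
H(O_k^n|M,O_0^n)&\ge\sum_tH(O_{k,t}|M,O_0^n,O_k^{t-1},S^{t-1})\\
&=\sum_tH(N_{k,t}|J_t,N_{0,t},N_k^{t-1})=\sum_tH(N_{k,t}|J_t,N_{0,t}).
\end{align*}
For the last step, note that $J_t$ determines $(S^{t-1},N_0^{t-1})$. Given this pair, $N_k^{t-1}$ is independent of the messages and of all noise and feedback from time $t$ onward, taken together.

Let $J=(\tau,J_\tau)$ for an independent uniform time $\tau$. The two displays give
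\[
0\le I(M;O_0^n)\le n\gamma_0,\qquad I(M;O_k^n|O_0^n)\le n\gamma_k .
\]
By Fano's inequality, $nR_k-o(n)\le I(M_k;O_0^n)+n\gamma_k$. Since the messages are independent, $I(M_1;O_0^n)+I(M_2;O_0^n)\le n\gamma_0$. The three rate bounds follow up to $o(1)$.

The support lemma \cite{EK} reduces $J$ to $|\mc S|+2$ values while preserving the law of $S$ and $\gamma_0,\gamma_1,\gamma_2$. Compactness then removes the $o(1)$ terms.

\emph{Achievability}: First let $\gamma_0>0$, and fix a small $\epsilon>0$. Use uniform random codebooks for the three inputs, with rates
\[
\log|G_0|-H(N_0|J)-\epsilon,\qquad(\gamma_1-\epsilon)^+,\qquad(\gamma_2-\epsilon)^+ .
\]
After each block, the transmitter covers $S^n$ with a sequence $J^n$ from a codebook of rate $I(J;S)+\epsilon$. By the Markov chain and the conditional typicality lemma \cite{EK}, $J^n$ is jointly typical with the three noise sequences with high probability. The next $X_0$-codeword carries the index of $J^n$ and $n(\gamma_0-2\epsilon)$ fresh bits. These bits may be divided between the receivers in any proportion.

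The receivers decode backward. Knowing $J^n$ for a block, each decodes its $X_0$-codeword, since $I(X_0;O_0,J)=\log|G_0|-H(N_0|J)$ for a uniform input. This gives $N_0^n$ and the index for the preceding block. Receiver $k$ then decodes its $X_k$-codeword, since $I(X_k;O_k,N_0,J)=\gamma_k$.

The last index is sent through $X_0$ in a bounded number of extra blocks. This is possible because $\log|G_0|-H(N_0)\ge\gamma_0>0$. Letting the number of blocks grow and $\epsilon\to0$ gives the stated rates.

Now let $\gamma_0=0$. If $N_0$ is not uniform, a constant $J$ has $\gamma_0>0$. Time-share with it for a small fraction of the time and take a limit. If $N_0$ is uniform, then $\gamma_0=-I(J;S|N_0)$, so $J$ is independent of $(S,N_1,N_2)$ given $N_0$. Hence $\gamma_k=\log|G_k|-H(N_k|N_0)$. These rates are achieved by setting $X_0=0$, which reveals $N_0$ to both receivers. \hfill$\blacksquare$

\end{document}
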